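# THE WORST-CASE COST OF MARKOV DEPENDENCE IN DECISIONS ABOUT A STATIONARY DENSITY UNDER DOEBLIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kernel estimators of the marginal density of a stationary Markov process go back to Roussas [15] and Rosenblatt [14]. Prakasa Rao [13] treated the delta-sequence estimators of Walter and Blum [19]. Under Doeblin's condition he bounded their mean square error at the same rate as for independent observations, and he closed by asking about their distributions. A more general question lies behind this work. Take any procedure, linear or not, that uses $m$ independent observations. How long a stretch of a Markov process, with the same marginal law and an unknown transition function, is needed to do what this procedure does?

The usual answer is to keep widely spaced observations and couple them with independent ones (Berbee [1], Yu [20]). If $\tau$ is the mixing time, $n$ observations then reproduce the law of any statistic up to an error of order $m\exp(-cn/(\tau m))$. Thus $n$ of order $\tau m\log m$ suffices. Logarithmic losses of this origin occur, for instance, in Lecestre [8] and Pananjady et al. [11]. They have been avoided for particular estimators (Viennet [18], Lerasle [9]), and there are closer couplings under further assumptions. Neumann [10] couples the two samples as point sets and deduces a strong approximation for kernel estimators. De Bernardini et al. [2] bound the total variation distance between the two empirical measures when the transition density, taken with respect to the stationary law, is Hölder continuous and uniformly close to one.

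In this paper we assume only stationarity and Doeblin's condition. Let $T$ be any statistic of $m$ independent observations with countably many values. We construct a randomized statistic of $X_1,\dots,X_n$ whose law differs from that of $T$, in total variation, by at most

$$C\sqrt{1+J}\,\exp(-cn/(\tau m)).$$

Here $c$ and $C$ are absolute constants, and $J$ measures the information which $T$ extracts from its sample (Theorem 4.1). If $T$ has $M$ values then $J\le\log M$, however large $m$ is. The construction depends on the process only through a bound $\tau$ on its mixing time.

It follows that every finite-dimensional limit law of an estimator with known norming constants can be reproduced from the Markov process, provided $n/m\to\infty$, however slowly (Theorem 5.1). We also determine the order of the cost of dependence. Let $m\ge3$, $M\ge2$ and $\varepsilon\le1/300$. To come within $\varepsilon$ of the independent minimax risk in every problem with $M$ actions and loss in $[0,1]$, a number of observations of order

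$$\tau m\,\log\frac{\min(m,\log_2M)}{\varepsilon}$$

is necessary and sufficient (Theorem 6.1). For fixed $\varepsilon$ the cost therefore grows as $\log\log M$ until it reaches the $\log m$ of the spacing method. Comparison of experiments by problems with a given number of actions is due to Torgersen [17].

The proof extends the generalized function estimator of [13] to the joint density of many independent observations. This uses negative weights, so it does not by itself yield a random sample. We apply it to the *square root* of the conditional law of $T$ and square the result. The procedure takes exponential time, and we make no attempt to obtain good constants.

## 2. Preliminaries

Let $\{X_n\}$ be a stationary Markov process on a standard Borel space $\mathcal X$, with $g$-step transition measure $p^{(g)}(\xi,\cdot)$ and marginal law $\pi$. We write $[N]=\{1,\dots,N\}$ and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. The process is said to belong to $\mathcal D(\tau)$ if

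$$\sup_{\xi,\xi'}\|p^{(\tau)}(\xi,\cdot)-p^{(\tau)}(\xi',\cdot)\|_{TV}\le\tfrac12 .$$

A process satisfying Doeblin's condition $(D_0)$ belongs to $\mathcal D(\tau)$ for all large $\tau$ (Doob [3], p. 221). The supremum above is submultiplicative in $\tau$. Hence the process $X_{k\tau},X_{2k\tau},\dots$ satisfies, with $\delta=2^{-k}$ and with its own transition measures,

$$\|p^{(g)}(\xi,\cdot)-\pi\|_{TV}\le\delta^g\qquad(\xi\in\mathcal X,\ g\ge0). \tag{2.1}$$

Suppose that (2.1) holds, and put $\Delta_g(\xi,\cdot)=p^{(g)}(\xi,\cdot)-\pi$. The two marginals of $\pi(d\xi)|\Delta_g|(\xi,d\xi')$ are at most $2\delta^g\pi$ and $2\pi$. The Schwarz inequality then gives the covariance bound used in [13]:

$$|\mathrm{Cov}[\varphi(X_1),\chi(X_{1+g})]|\le2\delta^{g/2}\|\varphi\|_2\|\chi\|_2 . \tag{2.2}$$

Let $\Phi$ be a bounded measurable map from $\mathcal X^N$ to a separable real Hilbert space $H$, and let $E_i$ denote integration of the $i$th variable against $\pi$. The Hoeffding components [5] of $\Phi$ are

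$$\Phi_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,\Phi,\qquad A\subset[N].$$

They sum to $\Phi$ at every point, and they are orthogonal in $L^2(\pi^N;H)$. Each $\Phi_A$ depends only on the variables in $A$ and is *degenerate*: $E_i\Phi_A=0$ everywhere for $i\in A$. We put $\sigma_d^2(\Phi)=\sum_{|A|=d}\|\Phi_A\|_2^2$.

Statistics may be randomized. A statistic $T$ of $m$ observations with values in a countable set $\mathcal A$ is thus given by probabilities $q(a|y)$, $a\in\mathcal A$, $y\in\mathcal X^m$. Its law under $\pi^m$ is denoted by $\mathcal L_\pi(T)$.

Let $Z=(Z_i^0,Z_i^1)_{i\le m}$ consist of $2m$ independent observations from $\pi$. Let $S$ be uniform on $\{0,1\}^m$ and independent of $Z$, and compute $T$ from $Z^S=(Z_i^{S_i})_{i\le m}$. Following Steinke and Zakynthinou [16], we define $J_\pi(T)$ to be the conditional mutual information $I(S;T\mid Z)$. It is bounded by the entropies of $S$ and of $T$, so that

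$$J_\pi(T)\le\min(m\log2,\ \log|\mathcal A|). \tag{2.3}$$

## 3. Generalized function estimators

In this section we estimate $\pi^N$ by a signed combination of delta functions placed at $N$-tuples of observations. Variance bounds for ordinary $U$-statistics of Markov chains are known for a fixed degree (Fort et al. [4]). We need a degree $N$ proportional to the length of the record. The weights will be chosen so that Hoeffding components of low degree see only observations that are far apart.

For a signed measure $u$ on sets of a given size, let $|u|$ be its total variation, and let $\partial u$ be its image under deletion of a uniformly chosen element.

LEMMA 3.1. *There are signed measures $u_d$, $d\ge1$, of total mass one on the $d$-subsets of $[4d]$, such that $\partial u_{d+1}=u_d$ and $|u_d|\le64^d$.*

PROOF. Let $u_1$ be the unit mass at $\{1\}$. Suppose that $d$ is a power of two, and that $u_d$ is carried by subsets of $[2d-1]$ and has $|u_d|\le8^{d-1}$. Put $F=\{2d,\dots,4d-1\}$.

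For a $d$-set $A\subset[2d-1]$ and $0\le i\le d$, let $\mu_{A,i}$ be uniform on the sets having $i$ elements in $A$ and $2d-i$ in $F$. Then $\partial^d\mu_{A,i}$ is a mixture, over $l$, of the uniform laws on the sets having $l$ elements in $A$ and $d-l$ in $F$. The mixing weights are

$$h_l(i)=\binom il\binom{2d-i}{d-l}\Big/\binom{2d}d .$$

The polynomial $h_l$ has degree at most $d$, and $h_l(2d)$ is $1$ for $l=d$ and $0$ otherwise. By Lagrange extrapolation from $0,\dots,d$ to $2d$, the measure $\sum_ic_i\,\partial^d\mu_{A,i}$ is the unit mass at $A$, where

$$c_i=\prod_{0\le k\le d,\ k\ne i}\frac{2d-k}{i-k},\qquad |c_i|\le\binom{2d}d\binom di .$$

Set $u_{2d}=\sum_Au_d(A)\sum_ic_i\mu_{A,i}$. Then $\partial^du_{2d}=u_d$ and $|u_{2d}|\le8^d|u_d|\le8^{2d-1}$, which completes the induction. For $2^{j-1}<d<2^j$ take $u_d=\partial^{2^j-d}u_{2^j}$.

Now let $L=2^{32}N$. Choose times $\lambda_1,\dots,\lambda_{4N}$ in $[L]$ successively, with $\lambda_i$ uniform among the points at distance at least $L/(8i)$ from all earlier choices. At most $(i-1)(L/(4i)+1)\le L/2$ points are excluded at step $i$. Write $\lambda(I)=\{\lambda_i:i\in I\}$, and define nonrandom weights on the $N$-subsets $Q$ of $[L]$ by

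$$w(Q)=\sum_Iu_N(I)\,\mathrm P\{\lambda(I)=Q\}.$$

They sum to one. For a $d$-set $A\subset[L]$, Lemma 3.1 gives

$$\bar w(A):=\sum_{Q\supset A}w(Q)=\binom Nd\sum_Iu_d(I)\,\mathrm P\{\lambda(I)=A\}.$$

Each probability here is at most $d!\,(2/L)^d$, and only sets $I\subset[4d]$ occur. Hence

$$|\bar w(A)|\le(128N/L)^d, \tag{3.1}$$

and

$$\bar w(A)=0\ \text{ unless the elements of }A\text{ are at least }t_d=L/(32d)\text{ apart.} \tag{3.2}$$

Our generalized function estimator $\hat F$ of $\pi^N$ is defined by

$$\langle\hat F,\Phi\rangle=\sum_Qw(Q)\,\Phi^{\rm sym}(X_i,\ i\in Q),$$

where $\Phi^{\rm sym}$ is the average of $\Phi$ over all orderings of its arguments. For $N=1$ it is the estimator $L^{-1}\sum\delta(X_i-x)$ of [13].

THEOREM 3.1. *Suppose that* (2.1) *holds with $\delta=1/16$, and that $\|\Phi\|\le K$ everywhere. Then*

$$\Big\{\mathrm E\Big\|\langle\hat F,\Phi\rangle-\int\Phi\,d\pi^N\Big\|^2\Big\}^{1/2}\le\Big\{\sum_{d\ge1}4^{-d}\sigma_d^2(\Phi)\Big\}^{1/2}+K\,2^{-10\sqrt N}.$$

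PROOF. Symmetrization increases neither $K$ nor $\sigma_d$, so we may take $\Phi$ symmetric. All components of degree $d$ are then given by one function $\Phi_d$, and $\sigma_d^2=\binom Nd\|\Phi_d\|_2^2$. The error of the estimator is $\sum_{d=1}^NV_d$, where

$$V_d=\sum_{|A|=d}\bar w(A)\,\Phi_d(X_i,\ i\in A).$$

Fix $0\le s\le d$ and $z\in\mathcal X^{d-s}$. The function $\Phi_d(z,\cdot)$ is the component of degree $s$ of a symmetric function of $N-d+s$ variables that is bounded by $2^{d-s}K$. The ratio $\binom Ns/\binom{N-d+s}s$ is nonincreasing in $N\ge d$, so it is at most $\binom ds\le2^d$. Therefore

$$\|\Phi_d(z,\cdot)\|^2_{L^2(\pi^s)}\le8^dK^2\Big/\binom Ns\qquad\text{for every }z. \tag{3.3}$$

Consider $\mathrm E\langle\Phi_d(X_A),\Phi_d(X_{A'})\rangle$ for two sets that are separated as in (3.2). Merge $A$ and $A'$ into a nondecreasing list of $2d$ times, putting $A$ first in case of a tie. In the joint law of the corresponding observations, write the transition across each gap $g$ as $\pi+\Delta_g$, and expand.

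Each resulting term divides the list into *runs* of consecutive entries joined by factors $\Delta_g$, and its measure is a product over these runs. A term containing a run of length one vanishes, by degeneracy. Call a run *good* if it consists of one entry from $A$ and one from $A'$. Any other run contains two entries from the same set, so its gaps add up to at least $t_d$. Call such a run *bad*.

Suppose that a term has $s$ good and $b$ bad runs, so that $s+b\le d$. Put $a(g)=2\cdot4^{-g}$. First fix the variables in the bad runs, and integrate over the good runs by the Schwarz inequality, using the marginal bounds that led to (2.2). Then integrate over the bad runs, using $|\Delta_g|(\xi,\mathcal X)\le a(g)$. The term is at most $\Gamma\prod a(g)$ in absolute value, where the product is over all gaps inside runs and

$$\Gamma=\sigma_d^2\Big/\binom Nd\quad\text{if }b=0,\qquad\Gamma=8^dK^2\Big/\binom Ns\quad\text{if }b\ge1 .$$

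The second case uses (3.3).

There are at most $16^d$ patterns, a pattern being the division into runs together with the order in which $A$ and $A'$ interlace. Fix one and sum over $A$ and $A'$. These sets are determined by the starting times of the runs and the gaps inside them. The starting times are distinct, because no time occurs three times in the list. So they can be chosen in at most $\binom Ls\binom Lb$ ways. Since $\sum_{g\ge0}2^ga(g)=4$, the sum of $\prod a(g)$ over the gaps is at most $4^{2d}2^{-bt_d}$.

Put $y=N2^{-t_d}$. We have $\binom Ls/\binom Ns\le(3L/N)^s$ and $\binom Lb\le(3L/N)^bN^b/b!$. Each pattern therefore contributes at most

$$(384L/N)^d\{\sigma_d^2+K^2(e^y-1)\}.$$

Multiplying by $16^d(128N/L)^{2d}$, as (3.1) requires, we get

$$\mathrm E\|V_d\|^2\le32^{-d}\{\sigma_d^2+K^2(e^y-1)\}.$$

Since $t_d=2^{27}N/d$ and $N/d\ge1$, we have $y\le d\,2^{-50N/d}\le d/4$. Thus $e^y-1\le ye^y\le2^d2^{-50N/d}$. As $d+25N/d\ge10\sqrt N$, it follows that

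$$(\mathrm E\|V_d\|^2)^{1/2}\le32^{-d/2}\sigma_d+2^{-d}K\,2^{-10\sqrt N}.$$

Summing over $d$ and applying the Schwarz inequality completes the proof.

## 4. Estimation via square roots

Let $T$ be given by $q(a|y)$, and put $N=2m$. For $z\in\mathcal X^N$, regarded as $m$ pairs, define

$$\bar q(a|z)=2^{-m}\sum_{s\in\{0,1\}^m}q(a|z^s),\qquad\psi(z)=\big(\sqrt{\bar q(a|z)}\,\big)_{a\in\mathcal A}.$$

Then $\psi(z)$ is a unit vector in $H=\ell^2(\mathcal A)$. The mean under $\pi^N$ of its squared $a$th coordinate is the probability that $T=a$.

The first lemma shows that $\psi$ has low degree on average. Its proof uses the entropy argument for Chang's inequality (Impagliazzo et al. [6]).

LEMMA 4.1. $\displaystyle\sum_{A\subset[N]}|A|\,\|\psi_A\|_2^2\le4J_\pi(T)$.

PROOF. The left side is the sum, over the $2m$ variables, of the expected conditional variance of $\psi$ given all the other variables. Put $v_i(a,z)=\mathrm E[2S_i-1\mid Z=z,T=a]$. The probability that $T=a$, given $Z=z$ and $S_i=1$, is $\bar q(1+v_i)$. It does not involve $z_i^0$. Since $|\sqrt{1+v}-1|\le|v|$, the contribution of the variable $z_i^0$ is at most $\mathrm E\sum_a\bar q\,v_i^2$. The same bound holds for $z_i^1$.

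Relative entropy with respect to a product measure is superadditive. Together with Pinsker's inequality, this shows that $\frac12\sum_iv_i^2$ is at most the relative entropy of the law of $S$, given $Z=z$ and $T=a$, with respect to the uniform law. The mean of this relative entropy is $J_\pi(T)$, and the lemma follows.

Let $I_1,\dots,I_B$ be a partition of $[N]$, with empty classes allowed. Let $\mathcal R$ be the family of sets which meet each class at most once.

LEMMA 4.2. *Let $U=(U_1,\dots,U_N)$ be such that the groups $(U_i,\ i\in I_b)$ are independent, and each group is a stretch of a stationary Markov process satisfying* (2.1) *with $\delta\le1/4$. Then $U$ can be defined jointly with a vector $Y$ of law $\pi^N$ so that*

$$\|G(U)-G(Y)\|_2\le\{(1+5\sqrt\delta)^B-1\}\,\|G(Y)\|_2$$

*for every Hilbert-valued sum $G=\sum_{A\in\mathcal R}G_A$, where $G_A$ is a bounded degenerate function of the variables in $A$.*

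PROOF. Consider one group, indexed by $1,\dots,r$. Draw an extra term $U_{r+1}$ from $\pi$ and work backwards. Given everything with a larger index, draw $(U_i,Y_i)$ from a maximal coupling of the law of $U_i$ given $U_{i+1}$ with $\pi$. Then $Y_i$ has law $\pi$ and is independent of everything with a larger index.

On the event $U_i=Y_i$, the law of $(U_i,U_{i+1})$ is the minimum of the measures $\pi(d\xi)p^{(1)}(\xi,d\xi')$ and $\pi\times\pi$. By (2.1), the first marginal of this minimum is at least $(1-\delta)\pi$. So on the event $U_i\ne Y_i$, both $U_i$ and $Y_i$ have laws bounded by $\delta\pi$.

Let $\varphi_i\in L^2(\pi)$ have mean zero, and put $\zeta_i=\varphi_i(U_i)-\varphi_i(Y_i)$. Then $\|\zeta_i\|_2\le2\sqrt\delta\,\|\varphi_i\|_2$. For $i<j$, the construction and (2.2) give

$$|\mathrm E\,\zeta_i\zeta_j|=\big|\mathrm E\{\mathrm E[\varphi_i(U_i)|U_j]\,\zeta_j\}\big|\le4\delta^{(j-i+1)/2}\|\varphi_i\|_2\|\varphi_j\|_2 .$$

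Hence $\mathrm E(\sum\zeta_i)^2\le20\delta\sum\|\varphi_i\|_2^2$.

Thus, on the Hilbert space of functions of the form $c+\sum_i\varphi_i(x_i)$, evaluation at $Y$ is an isometry, and evaluation at $U$ differs from it by an operator of norm at most $5\sqrt\delta$. Carry out the construction independently for the $B$ groups. The function $G$ belongs to the tensor product of these $B$ spaces with the target space. Expanding the tensor product of the $B$ evaluation operators gives the bound.

We next remove from $\psi$ all dependence on pairs of observations from the same class. Regard $\psi(y)$ as a function of $(x,y)\in\mathcal X^N\times\mathcal X^N$, and let $R_i$ be the operation of substituting $x_i$ for $y_i$. Define

$$\Psi(x,y)=\prod_{b=1}^B\Big\{1+\sum_{i\in I_b}(R_i-1)\Big\}\,\psi(y). \tag{4.1}$$

This function does not depend on $\pi$, and $\|\Psi\|\le(1+2N)^B$ everywhere.

Put $k_b=|A\cap I_b|$. On the component $\psi_A$, the $b$th factor in (4.1) acts as $1-k_b+\sum_{i\in A\cap I_b}R_i$. Hence

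$$\Psi(x,y)=\sum_A\ \sum_{A'\subset A,\ A'\in\mathcal R}\Big\{\prod_{b:\,A'\cap I_b=\emptyset}(1-k_b)\Big\}\,\psi_A(x_{A'},y_{A\setminus A'}).$$

Let $\Psi^{(d)}$ be the sum of the terms with $|A\setminus A'|=d$. For each fixed $x$, it is the part of degree $d$ in the Hoeffding decomposition of $\Psi(x,\cdot)$. In particular,

$$\Psi^{(0)}(x)=\sum_{A\in\mathcal R}\psi_A(x).$$

The terms of the double sum are orthogonal under $\pi^{2N}$. Moreover,

$$(1-k)^24^{-k}+k\,4^{-(k-1)}=(k+1)^24^{-k}\le1\qquad(k=0,1,2,\dots).$$

Applying this class by class, we get $\sum_{d\ge0}4^{-d}\|\Psi^{(d)}\|_2^2\le\sum_A\|\psi_A\|_2^2$. Subtracting the term $d=0$ gives

$$\sum_{d\ge1}4^{-d}\|\Psi^{(d)}\|_2^2\le\omega,\qquad\text{where }\ \omega=\sum_{A\notin\mathcal R}\|\psi_A\|_2^2 . \tag{4.5}$$

We are ready for the main result.

THEOREM 4.1. *Let $m,\tau,t$ be positive integers, and let $n\ge\tau m(3t+2^{35})$. For every statistic $T$ of $m$ observations with values in a countable set $\mathcal A$, there is a randomized statistic $\hat T$ of $X_1,\dots,X_n$ such that, for every stationary Markov process in $\mathcal D(\tau)$,*

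$$\|\mathcal L(\hat T)-\mathcal L_\pi(T)\|_{TV}\le14\sqrt{1+J_\pi(T)}\;2^{-t/16}. \tag{4.6}$$

*For every finite set $\mathcal A_0\subset\mathcal A$, the left side is also at most*

$$14\sqrt{1+\log(1+|\mathcal A_0|)}\;2^{-t/16}+6\sqrt{\mathrm P_\pi(T\notin\mathcal A_0)}. \tag{4.7}$$

PROOF. The bounds exceed one if $t<14$, so let $t\ge14$. Put $\delta=2^{-t}$ and $B=\lfloor2^{t/4}\rfloor$. Then $B\ge11$ and $\delta\le B^{-4}$. If $m\le B^3$, apply $T$ to $X_{t\tau},X_{2t\tau},\dots,X_{mt\tau}$. By (2.1) the error is at most $m\delta\le1/B$, which is enough. Assume from now on that $m>B^3$.

*Construction.* Assign each $i\in[N]$ independently and uniformly to one of $B$ classes. List $[N]$ class by class, and let the $U_i$, taken in this order, be $X_{t\tau},\dots,X_{Nt\tau}$. Form the estimator $\hat F$ of Section 3 from the later observations

$$X_{(N+1)t\tau+4(j-1)\tau},\qquad1\le j\le2^{32}N .$$

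They satisfy the hypothesis of Theorem 3.1, and all the times used are at most $n$. Put

$$\hat\psi=\langle\hat F,\Psi(U,\cdot)\rangle\in\ell^2(\mathcal A).$$

Let $\hat T=a$ with probability $\hat\psi(a)^2/\|\hat\psi\|^2$. If $\hat\psi=0$, let $\hat T$ take a fixed value.

*Error for a given partition.* The data used form at most $B+1$ stretches, each beginning at least $t\tau$ steps after the end of the previous one. At a cost of $B\delta\le1/B$ in total variation, we may treat these stretches as independent. Introduce $Y$ as in Lemma 4.2, independently of the stretch used for $\hat F$. Note that

$$(1+5\sqrt\delta)^B\le e^{5/B}\le1+10/B\le2 .$$

Apply Theorem 3.1 conditionally on $U$, with $\Phi=\Psi(U,\cdot)$. Since $B\le N^{1/3}$ and $\log_2(1+2N)\le5N^{1/6}$, its remainder term satisfies

$$(1+2N)^B\,2^{-10\sqrt N}\le1/B .$$

For its main term, apply Lemma 4.2 to the function $x\mapsto\Psi^{(d)}(x,\cdot)$, which has values in $L^2(\pi^N;H)$. This gives

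$$\mathrm E\,\sigma_d^2(\Psi(U,\cdot))\le4\|\Psi^{(d)}\|_2^2 .$$

By (4.5) and Minkowski's inequality,

$$\|\hat\psi-\Psi^{(0)}(U)\|_2\le2\sqrt\omega+1/B .$$

Lemma 4.2 also gives $\|\Psi^{(0)}(U)-\Psi^{(0)}(Y)\|_2\le10/B$, and $\|\Psi^{(0)}(Y)-\psi(Y)\|_2=\sqrt\omega$. Therefore

$$\|\hat\psi-\psi(Y)\|_2\le3\sqrt\omega+11/B .$$

For unit vectors $u$ and $v$ we have $\frac12\sum_a|u(a)^2-v(a)^2|\le\|u-v\|$. Also, the distance from $\hat\psi/\|\hat\psi\|$ to $\psi(Y)$ is at most $2\|\hat\psi-\psi(Y)\|$. When $\hat\psi=0$ the last quantity equals $2$, so it bounds the error in that case too. Given the partition, the law of $\hat T$ is thus within $6\sqrt\omega+23/B$ of $\mathcal L_\pi(T)$.

*Average over partitions.* A set $A$ fails to belong to $\mathcal R$ with probability at most

$$\min(1,|A|^2/B)\le|A|/\sqrt B .$$

By Lemma 4.1, $\mathrm E\,\omega\le4J_\pi(T)/\sqrt B$. The total error is therefore at most

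$$\big(4+12\sqrt{J_\pi(T)}\big)B^{-1/4}.$$

Since $B\ge0.9\cdot2^{t/4}$, this proves (4.6).

To obtain (4.7), split $\omega$ according to the coordinates of $\psi$. Those outside $\mathcal A_0$ contribute at most $\mathrm P_\pi(T\notin\mathcal A_0)$. Those in $\mathcal A_0$ are unchanged if all other values of $T$ are merged into one. Lemma 4.1 and (2.3), applied to the merged statistic, bound their mean contribution by $4\log(1+|\mathcal A_0|)/\sqrt B$. The same calculation now gives (4.7).

*Remark.* The statistic $\hat T$ is constructed without knowledge of $J_\pi(T)$ or $\mathcal A_0$. No densities are assumed to exist. In particular, the process may repeat its values, and $T$ may behave arbitrarily on samples with ties.

## 5. Examples

If $T$ is a test, then (2.3) and (4.6) show that its whole power function, including its size, can be reproduced within $\varepsilon\le1/2$ from $O(\tau m\log(1/\varepsilon))$ observations. If $T$ selects one of $M$ bandwidths, models or candidate densities, its law can be reproduced within $\varepsilon$ from

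$$O\big(\tau m\log(\varepsilon^{-1}\log(2M))\big)$$

observations. For limit laws we have the following result, which does not require a bound on the mixing time.

THEOREM 5.1. *Let $T_m$ be statistics of $m$ observations with values in $R^k$, and let $a_m>0$ be given constants. Let $m=m_n\to\infty$ with $n/m_n\to\infty$. There are randomized statistics $\hat T_n$ of $X_1,\dots,X_n$ with the following property, for every stationary process satisfying $(D_0)$. If, for some constants $\theta_m$, the sequence $a_m(T_m-\theta_m)$ converges in law under independent sampling from $\pi$, then $a_{m_n}(\hat T_n-\theta_{m_n})$ converges to the same law.*

PROOF. Choose integers $\tau_n,t_n\to\infty$ such that $\tau_nm_n(3t_n+2^{35})\le n$ for large $n$. The process eventually belongs to $\mathcal D(\tau_n)$. Round $T_m$ to a grid of mesh $1/(a_mt_n)$, which does not change the limit law, and apply Theorem 4.1.

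For fixed $K$, let $\mathcal A_0$ consist of the grid points within $K/a_m$ of $\theta_m$ in each coordinate. There are at most $(2Kt_n+1)^k$ of them, so the first term of (4.7) tends to zero. By tightness, the upper limit of the second term tends to zero as $K\to\infty$. This proves the theorem.

For instance, $T_m$ may be the vector of values at $k$ points of a delta-sequence estimator, with a fixed or a data-dependent bandwidth. It may also be the maximum likelihood estimator of a monotone density at a point, whose non-normal limit was found by Prakasa Rao [12]. The theorem concerns the modified statistic $\hat T_n$. It makes no claim about $T_n$ applied directly to the dependent observations.

## 6. Decision problems with finitely many actions

A problem with $M$ actions consists of a family $\mathcal P$ of densities on the real line and a loss $W(f,a)\in[0,1]$, where $f\in\mathcal P$ and $a\in[M]$. Let $\mathfrak R_m$ be its minimax risk for $m$ independent observations. Let $\mathfrak R_{n,\tau}$ be its minimax risk for $X_1,\dots,X_n$, the supremum being taken over the processes in $\mathcal D(\tau)$ whose marginal density is in $\mathcal P$. Randomized rules are allowed in both cases.

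Define $n(m,M,\tau,\varepsilon)$ to be the least $n$ such that $\mathfrak R_{n,\tau}\le\mathfrak R_m+\varepsilon$ for every problem with $M$ actions.

THEOREM 6.1. *There are absolute constants $c,C>0$ such that, for all $m\ge3$, $M\ge2$, $\tau\ge1$ and $0<\varepsilon\le1/300$,*

$$c\,\tau m\log\frac D\varepsilon\le n(m,M,\tau,\varepsilon)\le C\,\tau m\log\frac D\varepsilon,\qquad D=\min(m,\log_2M).$$

*The lower bound holds even for processes with Lipschitz marginal densities and continuous transition densities.*

PROOF. The upper bound follows from (2.3) and (4.6).

For the lower bound we construct processes in which all the information arrives in rare long excursions. An independent sample receives the same information spread over many observations. The comparison is that between an erasure channel and a symmetric noisy channel, familiar from information theory (cf. Körner and Marton [7]).

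*The processes.* Fix integers $\ell\ge2$ and $1\le k\le m$, and a parameter $h\in\{-1,1\}^k$. Put $\gamma=4^{1-\ell}$ and $\alpha=k/m$. We concatenate independent excursions of the following kind.

With probability $1-\alpha$, an excursion is the single state $0$. Otherwise, choose a *bin* $j$ uniformly from $[k]$, and a length $\Lambda\le\ell$ with $\mathrm P(\Lambda\ge i)=4^{1-i}$ for $i\le\ell$. Choose a *side* $s=\pm1$ by a fair coin if $\Lambda<\ell$, and put $s=h_j$ if $\Lambda=\ell$. The excursion is then

$$(j,s,1),\ \dots,\ (j,s,\Lambda).$$

Given the bin $j$, the excursion visits $(j,s,i)$ with probability $\frac12(4^{1-i}+sh_j\gamma)$. The concatenation is a Markov chain. From any state, the current excursion continues with probability at most $2/5$. Otherwise the next state is drawn from the law $\nu$ of the first state of an excursion.

Slow the chain down, so that at each time it takes a step with probability $\eta=\min(1,2/\tau)$ and otherwise stays where it is. Its transition measure then dominates $\frac35\eta\nu$. Since $(1-\frac35\eta)^\tau\le\frac12$, its stationary version belongs to $\mathcal D(\tau)$.

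To place the chain on the real line, assign disjoint closed intervals to the states. At each time, observe a draw from a fixed Lipschitz density supported on the interval of the current state. Extend the transition density by linear interpolation between the intervals, and as a constant in the starting point beyond the outermost ones. The resulting process is in $\mathcal D(\tau)$ and has the stated smoothness. Its marginal density determines $h$.

*Independent observations.* We have $1\le\mathrm E\Lambda\le4/3$. Each bin has stationary probability

$$\frac{\alpha\,\mathrm E\Lambda}{k(1-\alpha+\alpha\,\mathrm E\Lambda)}\ge\frac1m .$$

Given that an observation lies in bin $j$, the product of its side with $h_j$ has mean $\ell\gamma/\mathrm E\Lambda\ge\frac34\ell\gamma$.

Let $\hat h_j$ be the side of the first observation in bin $j$, or a fair sign if that bin is empty. Given the bins of all the observations, the $\hat h_j$ are independent. The indicators of the occupied bins are negatively correlated, and each has mean at least $1-e^{-1}$. Thus, for every $h$,

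$$\mathrm E\sum_j\hat h_jh_j\ge0.47\,k\ell\gamma,\qquad\mathrm{Var}\sum_j\hat h_jh_j\le2k . \tag{6.1}$$

*Markov observations.* Give $h$ the uniform prior, and let $n\le\tau m\ell/400$. Let $V$ be the number of steps taken by the slowed chain between times $1$ and $n$. Reveal the times of these steps, the whole excursion in progress at time $1$ with the position in it, and the next $V$ excursions. Given all this, the observations carry no further information about $h$.

Call a bin *exposed* if a revealed excursion of length $\ell$ lies in it. The likelihood involves $h_j$ only for the exposed bins. So the remaining $h_j$ are independent fair signs under the posterior law. The first excursion is length-biased, and it has length $\ell$ with probability at most $\alpha\ell\gamma$. Each later one has length $\ell$ with probability $\alpha\gamma$. Therefore

$$\mathrm E(\text{number of exposed bins})\le\alpha\ell\gamma+n\eta\alpha\gamma\le k\ell\gamma\Big(\frac1m+\frac1{200}\Big). \tag{6.2}$$

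*Dependence on $\varepsilon$.* Take $k=1$, with two actions and loss one for a wrong guess of $h_1$. Let $\ell$ be the largest integer such that $4^{-\ell}>\varepsilon$, so that $\ell\ge4$. By (6.1) and (6.2), and since $m\ge3$,

$$\mathfrak R_m\le\tfrac12(1-0.47\,\ell\gamma),\qquad\mathfrak R_{n,\tau}\ge\tfrac12(1-0.34\,\ell\gamma).$$

The difference is at least $4^{-\ell}>\varepsilon$. Hence $n(m,M,\tau,\varepsilon)>\tau m\ell/400$, which is at least a constant multiple of $\tau m\log(1/\varepsilon)$.

*Dependence on $D$.* Suppose that $D\ge2^{18}$. Take $k=\lfloor D\rfloor$ and $\ell=\lfloor\frac18\log_2k\rfloor$, so that $k\gamma^2\ge16\sqrt k$. The actions are the $2^k\le M$ vectors $u\in\{-1,1\}^k$. The loss is zero if $\sum_ju_jh_j\ge k\ell\gamma/4$, and one otherwise. Any surplus actions have loss one.

By (6.1) and Chebyshev's inequality, $\mathfrak R_m\le3/\sqrt k$.

A rule based on the Markov process can have zero loss only if at least $k\ell\gamma/8$ bins are exposed, or if the other bins contribute at least $k\ell\gamma/8$ to the sum. The first event has probability at most $0.08$, by (6.2). The second has probability at most $4/\sqrt k$, by Chebyshev's inequality. Thus

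$$\mathfrak R_{n,\tau}-\mathfrak R_m\ge0.92-7/\sqrt k>0.9 .$$

Hence $n(m,M,\tau,\varepsilon)$ is at least a constant multiple of $\tau m\log D$. If $D<2^{18}$, this already follows from the bound in terms of $\varepsilon$. The two lower bounds together prove the theorem.

The second problem in the proof is one of locating excess mass. The action $u$ picks one side of each bin, and the probability of the chosen region exceeds that of the opposite region by a fixed multiple of $\sum_j u_jh_j$. For large $D$ this problem is solved almost surely by $m$ independent observations. With fewer than a constant multiple of $\tau m\log D$ Markov observations, every rule fails with probability above $0.9$ for some process in the family.

*Remark.* Theorem 6.1 describes the worst loss function, and particular losses can cost less. Suppose that $T$ takes values in a Hilbert space and always lies within $K$ of the estimand. Theorem 3.1, with $N=m$, then gives an estimator based on $2^{34}\tau m$ observations whose root mean square error is at most $3/2$ times that of $T$, plus $K2^{-10\sqrt m}$. We have not been able to decide whether $O(\tau m)$ observations suffice for every metric loss, when a constant factor in the loss is allowed.
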